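\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{Lem}{\underline{Lemma}}
\newtheorem{Prop}{\underline{Proposition}}
\newtheorem{Theorem}{\underline{Theorem}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Efficiency of the Log-Determinant Estimator for Multilayer Perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note deals with regression by a multilayer perceptron (MLP) with several outputs, when the covariance of the noise is unknown. Rynkiewicz showed that minimizing the log-determinant of the residual covariance matrix gives a strongly consistent and efficient estimator, and a $\chi^2$ test for the number of weights. We give a simpler proof of these results. By the mean value theorem on a segment of covariance matrices, an increment of this cost is exactly an increment of a weighted least squares cost. The Hessian of the log-determinant cost is then never needed, and one comparison gives both limit laws. The only limit theorems used are the strong law of large numbers and the central limit theorem, and the inputs need two moments instead of three.
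\end{abstract}

\paragraph{keywords} multivariate non-linear regression, multilayer perceptrons, determinant criterion, asymptotic efficiency

\section{Introduction}

We observe independent copies $(Y_t,Z_t)$, $t\geq 1$, of a pair $(Y,Z)\in\mathbb R^d\times\mathbb R^L$ such that
\[
Y=F_{W^0}(Z)+\varepsilon ,
\]
where
\begin{itemize}
\item $F_W$ is an MLP whose free weights form the vector $W\in\mathbb R^s$, with outputs
\[
F^i_W(z)=a_{i0}+\sum_{j=1}^H a_{ij}\tanh\Big(w_{j0}+\sum_{k=1}^L w_{jk}z_k\Big),\qquad 1\leq i\leq d;
\]
\item the noise $\varepsilon$ has mean zero, and its covariance $\Gamma_0$ is invertible but not known.
\end{itemize}
We write $P_nf=\frac1n\sum_{t=1}^nf(Y_t,Z_t)$ for empirical means and $e_W=Y-F_W(Z)$ for the residual. The Euclidean norm of a vector or matrix is $\Vert\cdot\Vert$.

Permuting the hidden units or changing their signs does not affect $F_W$ (see Sussmann \cite{Sussmann}), so weights are identified modulo a finite group of isometries. To give a meaning to $W-W^0$, keep in each class only the vectors nearest to $W^0$. This condition is closed, holds for all $W$ close enough to $W^0$, and leaves $W^0$ alone in its class. A compact set of classes thus becomes a compact set $\Theta_s\subset\mathbb R^s$, and we work in these coordinates throughout.

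\subsection{Efficient estimation}

Let $\Gamma_n(W)=P_n(e_We_W^T)$. If $\Gamma_0$ were known, we would use the generalized least squares estimator $W_n^*$, which minimizes over $\Theta_s$ the cost
\[
U_n^*(W)=P_n\big(e_W^T\Gamma_0^{-1}e_W\big)=\tr\big(\Gamma_0^{-1}\Gamma_n(W)\big).
\]
The estimator $\hat W_n$ studied here minimizes instead
\[
U_n(W)=\log\det\Gamma_n(W).
\]
This is the determinant criterion of Box and Draper \cite{Box}. The main result of Rynkiewicz \cite{R1} is that $\hat W_n$ is strongly consistent and \emph{efficient}, in the sense that it has the same Gaussian limit law as $W_n^*$. These are Theorems \ref{consistency} and \ref{normality} below.

\subsection{Testing the number of parameters}

Let $q<s$, let $V_q\subset\mathbb R^s$ be the subspace where $s-q$ given weights vanish, and let $\Theta_q$ be a compact subset of $\Theta_s\cap V_q$. The hypothesis $H_0:W^0\in\Theta_q$ is tested with
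\[
T_n=n\Big(\min_{\Theta_q}U_n-\min_{\Theta_s}U_n\Big).
\]
The second result of \cite{R1}, Theorem \ref{test} below, is that $T_n$ is asymptotically $\chi^2_{s-q}$ under $H_0$, whether or not the noise is Gaussian.

\subsection{Simplifying the proofs}

The proof in \cite{R1}, and its fuller version in Rynkiewicz \cite{R2}, computes the gradient and the Hessian of $U_n$, finds their limits, and controls the variation of the Hessian by a third order bound on $F_W$. It then refers to Yao \cite{Yao} for asymptotic normality and to chapter 16 of van der Vaart \cite{Vaart} for the test.

There are two older approaches. One can treat the covariance as a further parameter, as in Gourieroux et al.\ \cite{GMT}; as noted in \cite{R2}, the joint limit law then requires more moments of the noise. One can also view $\hat W_n$ as the limit of iterated generalized least squares (see Phillips \cite{Phillips} and chapter 5 of Gallant \cite{Gallant}). This is the idea closest to ours, but it describes only the minimizer. One still needs the theory of least squares with estimated weights, and a further argument for the minimal values which make up $T_n$.

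We relate the \emph{values} of $U_n$ to weighted least squares, by the identity of Lemma \ref{mvt}. This use of the identity is our contribution, and the other tools are classical. Lemma \ref{ulln} and the limit point argument for consistency go back to Jennrich \cite{Jennrich}. Comparing an estimator with the minimizer of an approximating quadratic is a device from chapter VII of Pollard \cite{Pollard}, which Murphy and van der Vaart \cite{Murphy} applied to profile likelihoods. Reading a test statistic as a squared distance goes back to Chernoff \cite{Chernoff}. We prove all that we need of these tools.

Section 2 gives an exact formula for the increments of $U_n$, and Section 3 deduces the three theorems.

\section{The increments of $W\longmapsto U_n(W)$}

\subsection{Reduction to weighted least squares}

Apart from continuity, we use only the following property of $\log\det$.

\begin{Lem}\label{mvt}
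Let $M_0$ and $M_1$ be symmetric positive definite matrices. Then
\begin{equation}\label{secant}
\log\det M_1-\log\det M_0=\tr\big(A(M_1-M_0)\big),
\end{equation}
where $A$ is the inverse of some matrix of the segment $[M_0,M_1]$. In particular, $A$ is symmetric positive definite.
\end{Lem}

\paragraph{Proof} Let $D=M_1-M_0$. For $u\in[0,1]$ the matrix $M_u=M_0+uD$ is positive definite, and
\[
\det M_{u+v}=\det M_u\,\big(1+v\tr(M_u^{-1}D)+O(v^2)\big).
\]
So $u\mapsto\log\det M_u$ has derivative $\tr(M_u^{-1}D)$, and (\ref{secant}) is the mean value theorem. $\blacksquare$

\medskip
Hence, whenever $\Gamma_n(W^0)$ and $\Gamma_n(W)$ are invertible,
\begin{equation}\label{wls}
U_n(W)-U_n(W^0)=P_n\big(e_W^TAe_W\big)-P_n\big(\varepsilon^TA\varepsilon\big)
\end{equation}
for some $A$ with $A^{-1}\in[\Gamma_n(W^0),\Gamma_n(W)]$.

\subsection{Expansion with a fixed weight matrix}

Write $\partial_k$ for $\partial/\partial W_k$, and $J$ for the $d\times s$ matrix with columns $\partial_kF_{W^0}(Z)$. For a fixed symmetric $A$, the function $W\mapsto e_W^TAe_W$ has gradient $-2J^TA\varepsilon$ at $W^0$ and Hessian $2B(A,W)$ at $W$, where
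\[
B(A,W)_{kl}=\partial_kF_W(Z)^TA\,\partial_lF_W(Z)-e_W^TA\,\partial_k\partial_lF_W(Z).
\]
Given $W=W^0+h$, choose $A$ as in (\ref{wls}) and keep it fixed. Taylor's formula for the real function $u\mapsto P_n(e_{W^0+uh}^TAe_{W^0+uh})$ on $[0,1]$ gives a point $\tilde W\in[W^0,W^0+h]$ such that
\begin{equation}\label{exact}
U_n(W^0+h)-U_n(W^0)=h^TP_nB(A,\tilde W)\,h-2h^TP_n(J^TA\varepsilon).
\end{equation}
The matrix $A$ depends on $h$ and on the sample, but it is never differentiated.

\section{Asymptotic properties}

From now on we assume the following.
\begin{itemize}
\item[(A1)] $Z$ and $\varepsilon$ are square integrable, $E(\varepsilon\mid Z)=0$ and $E(\varepsilon\varepsilon^T\mid Z)=\Gamma_0$.
\item[(A2)] $W^0$ is interior to the compact set $\Theta_s$, and it is the only $W\in\Theta_s$ such that $F_W(Z)=F_{W^0}(Z)$ a.s. Under $H_0$, it is also interior to $\Theta_q$ relative to $V_q$, which is automatic if $\Theta_q=\Theta_s\cap V_q$.
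\item[(A3)] The matrix $I_0=E(J^T\Gamma_0^{-1}J)$ is positive definite.
\end{itemize}
This is the setting of \cite{R1}, with the same matrix $I_0$, except that (A1) is weaker: there $Z$ has a third moment and $\varepsilon$ is independent of $Z$. This independence and the interior position of $W^0$ are tacit in \cite{R1} and appear explicitly in \cite{R2}.

The estimators are arbitrary measurable minimizers. We put $\log0=-\infty$, and $T_n=0$ if a minimum is infinite. The proof of Theorem \ref{consistency} shows that a.s.\ this happens for finitely many $n$ only.

The function $\tanh$ and its first two derivatives are bounded, and each differentiation of $F_W(z)$ brings out at most one coordinate of $z$. So there is a constant $C$ such that, on $\Theta_s$,
\begin{equation}\label{bounds}
\begin{gathered}
\Vert F_W(z)\Vert\leq C,\qquad \Vert\partial_kF_W(z)\Vert\leq C(1+\Vert z\Vert),\\
\Vert\partial_k\partial_lF_W(z)\Vert\leq C(1+\Vert z\Vert^2).
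\end{gathered}
\end{equation}

We treat the two models together. Let $m=s$, or $m=q$ if $H_0$ holds. Put $V_s=\mathbb R^s$, and let $\hat W_n^m$ minimize $U_n$ over $\Theta_m$, with $\hat W_n^s=\hat W_n$.

\subsection{Consistency and asymptotic normality of $\hat W_n$}

We begin with the uniform law of large numbers.

\begin{Lem}\label{ulln}
Let $f_\theta(y,z)$ be matrix valued, measurable in $(y,z)$, and continuous in $\theta$ on a compact subset $K$ of a Euclidean space. If $E\sup_K\Vert f_\theta\Vert<\infty$, then $\theta\mapsto Ef_\theta$ is continuous and $\sup_K\Vert P_nf_\theta-Ef_\theta\Vert\to0$ a.s.
\end{Lem}

\paragraph{Proof} Let $\omega_j=\sup\{\Vert f_\theta-f_{\theta'}\Vert:\Vert\theta-\theta'\Vert<1/j\}$. It is measurable, since a countable dense subset of $K$ gives the same supremum. Uniform continuity and dominated convergence give $E\omega_j\to0$, hence the first claim. Choose a finite set $K_j\subset K$ at distance less than $1/j$ from every point of $K$. Then
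\[
\sup_K\Vert P_nf_\theta-Ef_\theta\Vert\leq\max_{K_j}\Vert P_nf_\theta-Ef_\theta\Vert+P_n\omega_j+E\omega_j .
\]
By the strong law, the right side tends a.s.\ to $2E\omega_j$. Let $j\to\infty$. $\blacksquare$

\begin{Theorem}\label{consistency}
We have $\hat W_n^m\stackrel{a.s.}{\rightarrow}W^0$. In particular, $\hat W_n$ is strongly consistent.
\end{Theorem}

\paragraph{Proof} Let $g_W=F_W(Z)-F_{W^0}(Z)$, so that $e_W=\varepsilon-g_W$ and $\Vert e_W\Vert\leq\Vert\varepsilon\Vert+2C$. By Lemma \ref{ulln} and (A1), $\Gamma_n$ converges a.s., uniformly on $\Theta_s$, to the continuous function
\[
\Gamma(W)=\Gamma_0+E(g_Wg_W^T),
\]
whose values are positive definite. Fix a sample path where this holds, and let $W$ be a limit point of $(\hat W_n^m)$. Passing to the limit in $U_n(\hat W_n^m)\leq U_n(W^0)$ and using (\ref{secant}), we get
\[
0\geq\log\det\Gamma(W)-\log\det\Gamma_0=E(g_W^TAg_W)
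\]
for some positive definite $A$. So $g_W=0$ a.s., and $W=W^0$ by (A2). As $\Theta_m$ is compact, the whole sequence converges to $W^0$. $\blacksquare$

\medskip
Next, equip $\mathbb R^s$ with the inner product $\langle h,h'\rangle=h^TI_0h'$ and its norm $|h|$, and define
\[
\xi_n=I_0^{-1}P_n(J^T\Gamma_0^{-1}\varepsilon),\qquad r_n=n^{-1/2}+\max_{i,j,k}\big|P_n(J_{ik}\varepsilon^{j})\big|,
\]
where $\varepsilon^j$ is the $j$th coordinate of $\varepsilon$. By (A1) and (\ref{bounds}), the variables $J_{ik}\varepsilon^j$ are centered and square integrable, and $J^T\Gamma_0^{-1}\varepsilon$ has covariance $I_0$. The strong law and the central limit theorem give
\begin{equation}\label{clt}
r_n\stackrel{a.s.}{\rightarrow}0,\qquad \sqrt n\,r_n=O_P(1),\qquad \sqrt n\,\xi_n\stackrel{\cal D}{\rightarrow}{\cal N}(0,I_0^{-1}).
\end{equation}
In particular, a random variable which is a.s.\ $o(r_n)$ is $o_P(n^{-1/2})$, and one which is a.s.\ $o(r_n^2)$ is $o_P(n^{-1})$. Moreover, expanding in coordinates, we have for every matrix $A$
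\begin{equation}\label{linear}
\Vert P_n(J^TA\varepsilon)\Vert\leq d\sqrt s\,\Vert A\Vert\,r_n,
\end{equation}
so $\xi_n=O(r_n)$. In the next two proofs the sample path is fixed, and $o$ and $O$ have their ordinary meaning.

\begin{Lem}\label{quadratic}
Almost surely, for every sequence $h_n\to0$ in $\mathbb R^s$,
\[
U_n(W^0+h_n)-U_n(W^0)=|h_n|^2-2\langle h_n,\xi_n\rangle+o\big(|h_n|^2+r_n^2\big).
\]
\end{Lem}

\paragraph{Proof} On the compact set where $\Vert A-\Gamma_0^{-1}\Vert\leq1$ and $W\in\Theta_s$, (\ref{bounds}) bounds $\Vert B(A,W)\Vert$ by a constant times $(1+\Vert\varepsilon\Vert)(1+\Vert Z\Vert^2)$. This is integrable, because $E(\Vert\varepsilon\Vert\mid Z)\leq(\tr\Gamma_0)^{1/2}$. So Lemma \ref{ulln} applies to $B$. Fix a path on which $\Gamma_n$ and $P_nB$ converge uniformly.

Both $\Gamma_n(W^0+h_n)$ and $\Gamma_n(W^0)$ tend to $\Gamma_0$. Hence (\ref{exact}) holds for $h=h_n$ and $n$ large, with $A_n\to\Gamma_0^{-1}$ and $\tilde W_n\to W^0$. Therefore
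\[
P_nB(A_n,\tilde W_n)\to EB(\Gamma_0^{-1},W^0)=I_0,
\]
where the equality uses $E(\varepsilon\mid Z)=0$. Applying (\ref{linear}) to $A_n-\Gamma_0^{-1}$, we also have
\[
P_n(J^TA_n\varepsilon)=I_0\xi_n+o(r_n).
\]
Insert both relations in (\ref{exact}) and use $2|h_n|r_n\leq|h_n|^2+r_n^2$. $\blacksquare$

\medskip
One comparison now gives both the minimizer and the minimum. No rate of convergence has to be proved first.

\begin{Prop}\label{projection}
Let $\Pi_m$ be the orthogonal projection on $V_m$ for $\langle\cdot,\cdot\rangle$. Almost surely,
\[
\hat W_n^m-W^0=\Pi_m\xi_n+o(r_n),\qquad \min_{\Theta_m}U_n=U_n(W^0)-|\Pi_m\xi_n|^2+o(r_n^2).
\]
\end{Prop}

\paragraph{Proof} Put $h_n=\hat W_n^m-W^0$ and $p_n=\Pi_m\xi_n=O(r_n)$. Both lie in $V_m$, and both tend to $0$ a.s., by Theorem \ref{consistency} and (\ref{clt}). For $h\in V_m$ we have
\[
|h|^2-2\langle h,\xi_n\rangle=|h-p_n|^2-|p_n|^2 .
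\]
Since $|h_n|^2\leq2|h_n-p_n|^2+O(r_n^2)$, Lemma \ref{quadratic} applied to $h_n$ and to $p_n$ gives
\begin{align*}
U_n(\hat W_n^m)-U_n(W^0)&=(1+o(1))\,|h_n-p_n|^2-|p_n|^2+o(r_n^2),\\
U_n(W^0+p_n)-U_n(W^0)&=-|p_n|^2+o(r_n^2).
\end{align*}
By (A2), $W^0+p_n\in\Theta_m$ for $n$ large, so the first line is at most the second. Thus $|h_n-p_n|^2=o(r_n^2)$, which is the first claim. Substituting this in the first line gives the second claim. $\blacksquare$

\begin{Theorem}\label{normality}
We have
\[
\sqrt n(\hat W_n-W^0)\stackrel{\cal D}{\rightarrow}{\cal N}(0,I_0^{-1})\qquad\mbox{and}\qquad\sqrt n(\hat W_n-W_n^*)\stackrel{P}{\rightarrow}0 .
\]
So $W_n^*$ has the same limit law, and $\hat W_n$ is efficient.
\end{Theorem}

\paragraph{Proof} For $m=s$, Proposition \ref{projection} reads $\hat W_n-W^0=\xi_n+o(r_n)$ a.s., and (\ref{clt}) gives the limit law. The function $M\mapsto\tr(\Gamma_0^{-1}M)$, put in place of $\log\det$, is continuous and satisfies (\ref{secant}) with the constant matrix $A=\Gamma_0^{-1}$. So the preceding proofs apply unchanged to $U_n^*$, and give $W_n^*-W^0=\xi_n+o(r_n)$ a.s.\ with the same $\xi_n$. Subtracting, $\hat W_n-W_n^*=o_P(n^{-1/2})$. $\blacksquare$

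\subsection{Asymptotic distribution of the test statistic $T_n$}

\begin{Theorem}\label{test}
Under $H_0$, we have $T_n\stackrel{\cal D}{\rightarrow}\chi^2_{s-q}$.
\end{Theorem}

\paragraph{Proof} Take a basis $v_1,\dots,v_s$, orthonormal for $\langle\cdot,\cdot\rangle$, whose first $q$ vectors span $V_q$. Subtracting the two minima given by Proposition \ref{projection}, we get
\[
T_n=n\big(|\xi_n|^2-|\Pi_q\xi_n|^2\big)+o_P(1)=\sum_{k=q+1}^s\langle v_k,\sqrt n\,\xi_n\rangle^2+o_P(1).
\]
By (\ref{clt}), the variables $\langle v_k,\sqrt n\,\xi_n\rangle$ converge jointly to centered Gaussian variables with covariances $v_k^TI_0I_0^{-1}I_0v_l=\langle v_k,v_l\rangle$. These limits are independent and ${\cal N}(0,1)$, which proves the theorem. $\blacksquare$

\section{Conclusion}

The increments of the log-determinant cost near $W^0$ are those of a least squares cost whose weight matrix tends to $\Gamma_0^{-1}$. The error in this matrix only multiplies terms which are already of order $|h|^2+r_n^2$, so the speed at which it vanishes plays no role. This explains why two moments of the noise suffice, and why nothing is lost asymptotically by not knowing $\Gamma_0$.

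Compared with \cite{R1,R2}, Lemma \ref{mvt} removes the differentiation of $\Gamma_n^{-1}(W)$ and the study of the Hessian of $U_n$. No third order bound on $F_W$ is used, and so no third moment of $Z$. Proposition \ref{projection} replaces three results which those papers take from elsewhere: the local asymptotic normality argument, the asymptotics of likelihood ratio statistics, and the limit law of generalized least squares.

The proof also covers time series. Suppose that $(Z_t,\varepsilon_t)$ is stationary and ergodic, and that the conditional moments in (A1) hold given $Z_t$ and the past. Birkhoff's ergodic theorem then replaces the strong law. For (\ref{clt}), apply to the linear combinations of the $J_{ik}\varepsilon^j$ the theorem of Billingsley \cite{Billingsley}: if $(X_t)$ is a stationary ergodic sequence of square integrable martingale differences, then $n^{-1/2}\sum_{t\leq n}X_t\stackrel{\cal D}{\rightarrow}{\cal N}(0,EX_1^2)$. The independence of the observations is used nowhere else.

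\begin{thebibliography}{99}

\bibitem{Billingsley}
P. Billingsley,
The Lindeberg-L\'evy theorem for martingales,
Proceedings of the American Mathematical Society 12 (1961) 788-792.

\bibitem{Box}
G.E.P. Box and N.R. Draper,
The Bayesian estimation of common parameters from several responses,
Biometrika 52 (1965) 355-365.

\bibitem{Chernoff}
H. Chernoff,
On the distribution of the likelihood ratio,
The Annals of Mathematical Statistics 25 (1954) 573-578.

\bibitem{Gallant}
A.R. Gallant,
Nonlinear statistical models (J. Wiley and Sons, New York, 1987).

\bibitem{GMT}
C. Gourieroux, A. Monfort and A. Trognon,
Pseudo maximum likelihood methods: theory,
Econometrica 52 (1984) 681-700.

\bibitem{Jennrich}
R.I. Jennrich,
Asymptotic properties of non-linear least squares estimators,
The Annals of Mathematical Statistics 40 (1969) 633-643.

\bibitem{Murphy}
S.A. Murphy and A.W. van der Vaart,
On profile likelihood,
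Journal of the American Statistical Association 95 (2000) 449-465.

\bibitem{Phillips}
P.C.B. Phillips,
The iterated minimum distance estimator and the quasi-maximum likelihood estimator,
Econometrica 44 (1976) 449-460.

\bibitem{Pollard}
D. Pollard,
Convergence of stochastic processes (Springer, New York, 1984).

\bibitem{R1}
J. Rynkiewicz,
Efficient estimation of multidimensional regression model using multilayer perceptrons,
arXiv:0802.3152 (2008).

\bibitem{R2}
J. Rynkiewicz,
Estimation and test for multidimensional regression models,
arXiv:0802.2676 (2008).

\bibitem{Sussmann}
H.J. Sussmann,
Uniqueness of the weights for minimal feedforward nets with a given input-output map,
Neural Networks 5 (1992) 589-593.

\bibitem{Vaart}
A.W. van der Vaart,
Asymptotic statistics (Cambridge University Press, Cambridge, 1998).

\bibitem{Yao}
J.F. Yao,
On least squares estimation for stable nonlinear AR processes,
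Annals of the Institute of Statistical Mathematics 52 (2000) 316-331.

\end{thebibliography}
\end{document}
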